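# Simulation Error Can Improve the Fixed Grid Estimator for the Distribution of Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed grid estimator regresses $N$ observed choices on the choice probabilities of $R$ types, with weights restricted to the simplex. We ask what happens if each probability is replaced, without any correction, by the average of $S$ simulated choices drawn independently for every observation and type. In identified continuous models on a compact box, one draw suffices for consistency if the grid becomes dense and $\log R=o(N)$.

Sharper results hold for the logit with at least two inside goods, covariates with a density bounded above and below on a box around the origin, and a mixing density of smoothness $s$ that is positive on the box covered by the grid. For evenly spread grids of polynomial size and $1\le S\le N^{1-\varepsilon}$, the estimator attains the minimax Wasserstein rate $(\log N)^{-s-1}$ for every $s$, with no tuning parameter. The rate is polynomial if the density is analytic. With a scalar coefficient, the estimator that uses exact probabilities has error at least of order $1/\log N$ at each of these densities. We also give an explicit first-order formula for the fitted weights, which shows that they recover the density if and only if $R^2S/N\to0$.

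## 1 Introduction

Choice probabilities in structural models often have to be simulated, and researchers work hard to make the simulation error small. The estimator of Bajari, Fox, Kim and Ryan (2009), hereafter BFKR, appears to require such care. Its regressors are the choice probabilities of a fixed grid of types, so simulation error is measurement error in a regressor. In their empirical model, BFKR report that accurate probabilities take several hundred thousand simulations per type. This paper asks whether that accuracy is needed, and whether it is even desirable.

An example shows what is at stake. Consumers choose among two goods and an outside option according to a logit. The two characteristics are uniform on $[-1,1]^2$, the scalar random coefficient is uniform on $[0,1]$, and the grid has $N$ equally spaced points. One researcher runs the BFKR regression with exact logit probabilities. Another simulates a single choice for each consumer and type, and uses these zeros and ones as regressors. We prove that the first researcher's error $\int|\hat F-F_0|$ is at least of order $1/\log N$. The second researcher's error is $O_P(N^{-c})$ for some $c>0$.

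Part of the explanation is simple. Independent noise adds a ridge term of order $S^{-1}\sum_r(\theta^r)^2$ to the expected criterion. This term vanishes when the weights are spread over many types, so it need not cause inconsistency. It also discourages the sparse solutions that exact regressors produce.

The ridge term describes the estimator only for small grids, however. When $R$ is much larger than $\sqrt{N/S}$, the regression selects types according to the chance correlation between their simulation errors and the errors in the data. In the example, the weights are then asymptotically singular to every nonrandom weight vector. Our main result covers small and large grids with one formula. The weight of a type is a Gaussian-like noise variable, soft-thresholded at the level that makes its mean equal to the true density divided by $R$. The convergence rates follow from this formula.

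The results have limits. Draws must be independent across observations and types, so common random numbers are excluded. The rates require a positive density on the whole box covered by the grid. The lower bound for exact regressors is proved for a scalar coefficient only. We offer no finite-sample evidence.

The estimator is developed further by Fox, Kim, Ryan and Bajari (2011) and Fox, Kim and Yang (2016). Escanciano (2023) shows that the distribution function is irregularly identified. Heiss, Hetzenecker and Osterhaus (2022) document the estimator's sparsity and add a quadratic penalty chosen by cross-validation. Kong, Osterhaus and Pen (2026) develop inference for that penalized estimator. We are not aware of an earlier proof that a fixed grid estimator adapts to the smoothness of the density at the minimax rate.

Several ingredients come from elsewhere. A fixed number of draws suffices for simulated moments (McFadden 1989), but simulated least squares ordinarily needs a bias correction (Laffont, Ossard and Vuong 1995). The link between input noise and ridge penalties is in Bishop (1995). The closest work concerns synthetic controls. Ferman (2021) shows that diluting simplex weights over many noisy regressors removes the errors-in-variables bias in a factor model, which is the idea behind our Theorem 3.1. Hirshberg (2021) studies constrained least squares with many noisy regressors. Those papers concern counterfactual outcomes, whereas we characterize the weights themselves and solve an ill-posed inverse problem with them. That logarithmic rates tolerate a wide range of regularization strengths is familiar from deconvolution (Fan 1991).

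Section 2 defines the estimator. Section 3 gives consistency. Section 4 gives the formula for the weights, the rates, and the lower bounds. The proofs are in the appendices.

## 2 The Estimator

### 2.1 General Notation

The data $(x_i,y_i)$, $i=1,\dots,N$, are i.i.d. The vector $y_i\in\{0,1\}^J$ indicates which inside good is chosen, and is zero for the outside good. The coefficient $\beta$ lies in a compact box $\mathcal B\subset\mathbb R^K$ with nonempty interior. Type $\beta$ has choice probabilities $g(x,\beta)=(g_1,\dots,g_J)'$, and $g_0=1-\sum_{j\ge1} g_j$.

For a signed measure $\nu$ on $\mathcal B$, write $\|\nu\|_1$ for its total variation norm, and let

$$\nu(\varphi)=\int\varphi\,d\nu,\qquad G\nu(x)=\int g(x,\beta)\,d\nu(\beta),\qquad \|G\nu\|^2=E|G\nu(x_i)|^2 .$$

The true distribution $F_0$ satisfies $E[y_i\mid x_i]=P(x_i)$, where $P=GF_0$. The model is *identified* if $\|G(F-F')\|=0$ implies $F=F'$ for all distributions $F,F'$ on $\mathcal B$.

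The grid consists of distinct nonrandom points $\beta^1,\dots,\beta^R\in\mathcal B$, which may change with $N$. We identify a vector $\theta\in\mathbb R^R$ with the measure that puts mass $\theta^r$ on $\beta^r$. Let $\mu$ and $\mu_R$ be the uniform distributions on $\mathcal B$ and on the grid. Errors are measured by the Wasserstein distance

$$d_W(F,F')=\sup\{F(\varphi)-F'(\varphi):\varphi\text{ is 1-Lipschitz}\}.$$

For $K=1$ this is the area between the two distribution functions.

### 2.2 The Logit Model

In the leading example, $x=(x_1',\dots,x_J')'\in\mathbb R^{JK}$ and

$$g_j(x,\beta)=\frac{\exp(x_j'\beta)}{1+\sum_{j'=1}^J\exp(x_{j'}'\beta)} .\tag{1}$$

### 2.3 Least Squares with Simulated Regressors

For each $i$ and $r$, simulate $S$ choices with probabilities $g(x_i,\beta^r)$, and let $z_{ir}$ be the average of their indicator vectors. Given the data, all draws are independent. The estimator is any solution of

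$$\hat\theta\in\arg\min_{\theta^r\ge0,\ \sum_r\theta^r=1}\ \frac1N\sum_{i=1}^N\Big|y_i-\sum_{r=1}^R\theta^rz_{ir}\Big|^2,\tag{2}$$

and $\hat F$ is the corresponding distribution. The *exact estimator* $\tilde\theta$, with distribution $\tilde F$, uses $g(x_i,\beta^r)$ in place of $z_{ir}$.

Let $\Omega(x,\beta)=\operatorname{diag}(g)-gg'$ and $\Gamma(x)=\operatorname{diag}(P)-PP'$, and define

$$v(\beta)=E\operatorname{tr}\Omega(x_i,\beta),\qquad \sigma^2(\beta)=E\operatorname{tr}\{\Omega(x_i,\beta)\Gamma(x_i)\}.$$

The expectation of the criterion in (2) is

$$E|y_i-P(x_i)|^2+\|G\theta-P\|^2+\frac1S\sum_rv(\beta^r)(\theta^r)^2.\tag{3}$$

BFKR assume that the second moment matrix of the regressors for each good has smallest eigenvalue bounded away from zero, uniformly in $R$ (their Assumption 4.2(iii)). This cannot hold for exact regressors that are continuous in $\beta$. That eigenvalue is at most $\frac12\min_{r\ne r'}E\{g_j(x_i,\beta^r)-g_j(x_i,\beta^{r'})\}^2$, which tends to zero as $R\to\infty$. Simulation adds $S^{-1}E[g_j(1-g_j)]$ to the diagonal. Thus, when the probabilities stay away from zero and one, a fixed number of draws makes the eigenvalue condition true. The theorems of BFKR still do not apply, because the noise also biases the regression.

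## 3 Consistency with Any Number of Draws

**Theorem 3.1** *Suppose that $g(x,\cdot)$ is continuous for each $x$, the model is identified, the grid becomes dense in $\mathcal B$, and $\log R=o(N)$. Then $d_W(\hat F,F_0)\to0$ in probability, for every distribution $F_0$ on $\mathcal B$ and every sequence $S\ge1$.*

The true distribution may have atoms. A growing grid does the job usually assigned to a growing number of draws.

## 4 Asymptotic Bounds

Let $C^s(\mathcal B)$ be the Hölder space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. For $s>0$ and $L\ge2$, let $\mathcal F(s,L)$ be the set of densities $f$ with respect to $\mu$ such that $f\ge1/L$ and $\|f\|_{C^s}\le L$.

**Assumption 4.1** *(i) The functions $g(x,\cdot)$ extend holomorphically to a common complex neighborhood of $\mathcal B$, where they are bounded uniformly in $x$. On $\mathcal B$, the probabilities $g_0,\dots,g_J$ are uniformly bounded away from zero. (ii) $F_0$ has a density $f\in\mathcal F(s,L)$. (iii) For some $\varepsilon>0$, we have $1\le S\le N^{1-\varepsilon}$, $R\le N^{1/\varepsilon}$ and $d_W(\mu_R,\mu)\le N^{-\varepsilon}$.*

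**Assumption 4.2** *The model is (1) with $J\ge2$. The support $\mathcal X$ of $x_i$ is a compact box with the origin in its interior, and $x_i$ has a density bounded above and away from zero on $\mathcal X$.*

Assumption 4.2 implies Assumption 4.1(i). Part (iii) allows equally spaced grids of any polynomial size, including $R$ much larger than $N$. By conditioning on the grid, it also allows uniform random grids of polynomial size. The density may vary with $N$ inside $\mathcal F(s,L)$, so the bounds are uniform over that class.

Let $Z$ be standard normal, $\bar\Phi(t)=\Pr(Z>t)$, and $\psi(t)=E(Z-t)_+$. The function $\psi$ decreases from $\infty$ to $0$. Define

$$\kappa=R\sqrt{S/N},\qquad q=\frac{fv}{\sigma},\qquad t(\beta)=\psi^{-1}\big(q(\beta)/\kappa\big).$$

The standardized covariance between the errors in the data and the simulation errors of type $r$ is

$$\zeta_r=\frac{\sqrt{NS}}{\sigma(\beta^r)}\cdot\frac1N\sum_{i=1}^N\{y_i-P(x_i)\}'\{z_{ir}-g(x_i,\beta^r)\}.$$

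Given the data, the $\zeta_r$ are independent and approximately standard normal. Our approximation to the fitted weights is

$$\theta^{*r}=\frac{f(\beta^r)}{R}\cdot\frac{(\zeta_r-t(\beta^r))_+}{\psi(t(\beta^r))}.\tag{4}$$

The quality of this approximation depends on how ill-posed the model is. For $\gamma>0$, we measure this by the seminorm

$$\omega_N(\varphi)=\sup\{|\nu(\varphi)|:\ \nu(\mathcal B)=0,\ \|\nu\|_1\le1,\ \|G\nu\|\le N^{-\gamma}\}.$$

Finally, let $t_0=\psi^{-1}(1/\kappa)$ and $a=\psi(t_0)/\bar\Phi(t_0)$, and let $W_N(\beta)=\sigma(\beta)t(\beta)/a$ be the normalized threshold.

**Theorem 4.1** *Suppose Assumption 4.1 holds. Fix any sufficiently small $\gamma>0$, and let $\Delta_N=\omega_N(W_N)+N^{-\gamma}$. Then*

$$\|\hat\theta-\theta^*\|_1=O_P(\Delta_N),\qquad d_W(\hat F,F_0)=O_P\Big(\Delta_N\sup_{\varphi\ 1\text{-Lipschitz}}\omega_N(\varphi)+N^{-\gamma}\Big).$$

*If the model is identified and $\kappa$ is bounded, then $\Delta_N\to0$.*

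For the logit we can evaluate these bounds, with no restriction on $\kappa$.

**Theorem 4.2** *Suppose Assumptions 4.1 and 4.2 hold. Then*

$$\|\hat\theta-\theta^*\|_1=O_P\big((\log N)^{-s}\big),\qquad d_W(\hat F,F_0)=O_P\big((\log N)^{-s-1}\big).$$

*If $f$ is fixed and real analytic on a neighborhood of $\mathcal B$, both quantities are $O_P(N^{-c})$ for some $c>0$.*

The estimator does not use $s$, and the admissible values of $R$ and $S$ do not depend on $s$.

### 4.1 When Do the Weights Estimate the Density?

Let $\mathcal E(t)=E\,|(Z-t)_+/\psi(t)-1|$. This function is continuous and positive, with limits $0$ at $-\infty$ and $2$ at $+\infty$.

**Theorem 4.3** *Suppose Assumption 4.1 holds. Suppose also either that the model is identified and $\kappa$ is bounded, or that Assumption 4.2 holds. Then*

$$\sum_{r=1}^R\Big|\hat\theta^r-\frac{f(\beta^r)}R\Big|=\int f(\beta)\,\mathcal E(t(\beta))\,d\mu(\beta)+o_P(1).\tag{5}$$

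*In particular, the left side tends to zero in probability if and only if $R^2S/N\to0$.*

*Under Assumption 4.2, the left side is $O_P(\kappa+(\log N)^{-s})$. If in addition $\kappa\to\infty$, then $\|\hat\theta-\theta\|_1\to2$ in probability for every nonrandom sequence $\theta$ in the simplex.*

Consider the logit with an equally spaced grid and $\kappa\le(\log N)^{-s}$. The histogram of the raw weights then estimates $f$ in $L_1$ at rate $(\log N)^{-s}$. When instead $\kappa\to\infty$, almost all of the mass falls on a randomly selected, vanishing fraction of the grid, and the minimizer of (3) says nothing about the individual weights. Nevertheless, $\hat F$ keeps the rate in Theorem 4.2.

### 4.2 Comparison with Other Estimators

The logarithmic rates cannot be improved by any method.

**Theorem 4.4** *Suppose Assumption 4.1(i) holds. There is $c>0$ such that, for all large $N$ and all possibly randomized estimators $\check F$ and $\check f$,*

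$$\sup_{f\in\mathcal F(s,L)}\Pr\big\{d_W(\check F,F_0)\ge c(\log N)^{-s-1}\big\}\ge\tfrac14,\qquad \sup_{f\in\mathcal F(s,L)}\Pr\big\{\|\check f-f\|_{L_1(\mu)}\ge c(\log N)^{-s}\big\}\ge\tfrac14 .$$

With a scalar coefficient, the exact estimator does not attain them.

**Theorem 4.5** *Suppose Assumption 4.2 holds, $K=1$, and $F_0$ has a bounded density. There are $c,C>0$ such that, with probability tending to one, for every grid in $\mathcal B$ and every exact solution $\tilde\theta$, at most $C\log N$ weights are positive and*

$$d_W(\tilde F,F_0)\ge c/\log N .$$

The count of positive weights adapts the zero-counting method that Polyanskiy and Wu (2020) use for maximum likelihood. Theorems 4.2 and 4.5 together show that, for $K=1$ and under their assumptions, a single draw gives an error of strictly smaller order than exact computation. This holds at every density in $\mathcal F(s,L)$, not only in the worst case.

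## 5 Conclusion

Independent simulation error need not be removed from the fixed grid estimator. In the logit with a positive smooth density, it supplies enough regularization to reach the minimax rate, over a very wide range of grid sizes and numbers of draws. The quantity $R^2S/N$ determines whether the individual weights can be read as a density. We leave open the rates for densities that vanish on part of the grid, the comparison with the exact estimator for $K\ge2$, and the transition between the two estimators when $S$ is of order $N$ or larger.

## A Proof of Consistency: Theorem 3.1

On the simplex, the criterion in (2) equals

$$\sum_{r,r'}\theta^r\theta^{r'}\,\frac1N\sum_i(y_i-z_{ir})'(y_i-z_{ir'}).$$

The summands are bounded and i.i.d. across $i$. Hoeffding's inequality and a union bound show that the criterion differs from (3) by $O_P(\sqrt{\log R/N})$, uniformly in $\theta$.

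Partition $\mathcal B$ into finitely many small boxes, and spread the $F_0$-mass of each box equally over the grid points in it. The number of grid points in each box tends to infinity. Refining the partition slowly therefore gives weights $\theta_N$ that converge weakly to $F_0$ and satisfy $\|\theta_N\|_2\to0$. The last two terms of (3) tend to zero at $\theta_N$. Both terms are nonnegative, so $\|G\hat F-P\|\to0$ in probability.

The map $F\mapsto\|GF-P\|$ is continuous on the $d_W$-compact set of distributions on $\mathcal B$, and it vanishes only at $F_0$. The theorem follows. ∎

## B Proof of the Asymptotic Bounds

Let $\ell=\log N$. The positive constants $c,C$ depend only on the model, on $s,L,\varepsilon$, and on $\gamma$ once it is chosen. We write $o_*$ for any quantity that is $O_P(N^{-c})$ for some such $c$. A subscript $r$ on $f,v,\sigma,t$ denotes evaluation at $\beta^r$.

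For vectors stacked over observations, let $\langle u,u'\rangle_N=N^{-1}\sum_iu_i^{\top}u'_i$, with norm $\|\cdot\|_N$. Put

$$e_i=y_i-P(x_i),\qquad \eta_{ir}=z_{ir}-g(x_i,\beta^r),\qquad \eta\theta=\sum_r\theta^r\eta_r,\qquad \xi_r=\langle e,\eta_r\rangle_N .$$

Let $\mathcal D$ denote the data. Under Assumption 4.1(i), $\Omega$ and $\Gamma$ are uniformly positive definite. Hence $v$ and $\sigma$ are bounded away from zero on $\mathcal B$, and are bounded and holomorphic on a fixed neighborhood of it. In particular, $q$ takes values in a fixed compact interval $I\subset(0,\infty)$ and is bounded in $C^s$.

We use the following classical facts about polynomials on a fixed box (see Timan 1963).

- **(P1)** A function in $C^s$ is uniformly within $C\|\varphi\|_{C^s}m^{-s}$ of a polynomial of degree $m$. For a function that is bounded and holomorphic on a fixed complex neighborhood, the error is at most $Ce^{-cm}$ times its bound.
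- **(P2)** The coefficients of a polynomial of degree $m\ge1$ are at most $C^m$ times its $L_2$ norm. The orthonormal Legendre polynomials of degree at most $m$ have sup norms and Lipschitz constants at most $Cm^C$.

Let $\varphi_1=1,\dots,\varphi_d$ be the Legendre basis in $L_2(\mu)$ up to degree $\lceil C\ell\rceil$, so that $d=O(\ell^K)$. For $C$ large, (P1) gives functions $c_k(x)\in\mathbb R^J$ such that

$$G\nu(x)=\sum_{k=1}^dc_k(x)\nu(\varphi_k)+O(N^{-2}\|\nu\|_1)\quad\text{uniformly in }x\text{ and }\nu.\tag{6}$$

Two scales govern the argument:

$$n=R\,\bar\Phi(t_0)=\frac{\sqrt{N/S}}{a},\qquad \tau=\frac1{nS}=\frac a{\sqrt{NS}} .$$

Here $n$ is the order of the number of positive weights in $\theta^*$, and $\tau$ is the order of the ridge term. Lemmas B.1–B.4 assume Assumption 4.1.

**Lemma B.1** *We have $t(\beta)=t_0+a\,h(q(\beta))$, where $h=h_N$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $I$. Moreover,*

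$$c\le\frac{\bar\Phi(t(\beta))}{\bar\Phi(t_0)}\le C,\qquad t(\beta)\le C\sqrt\ell,\qquad \frac{|t_0|}a\le C(1+\log^+\kappa),\qquad cN^{\varepsilon/2}\le n\le C\sqrt{\ell N/S}.$$

**Proof.** Let $\Psi(u)=\psi(t_0+au)/\psi(t_0)$, and let $h$ be its inverse on $(0,\infty)$. The identity for $t(\beta)$ is immediate. The function $\psi(t)=\int_0^\infty w\,\Phi'(t+w)\,dw$ is entire, where $\Phi'$ is the normal density. So $\Psi$ is entire and depends continuously on $t_0$.

As $t_0\to+\infty$, we have $at_0\to1$. Substituting $w=w'/t_0$ and using dominated convergence gives $\Psi(u)\to e^{-u}$, locally uniformly on $\mathbb C$.

As $t_0\to-\infty$, we have $a\sim\psi(t_0)\sim|t_0|$. Use $\psi(t)=-t+\psi(-t)$ and the bound $|\psi(x+iy)|\le e^{(y^2-x^2)/2}$ for $x\ge0$. These give $\Psi(u)\to1-u$, locally uniformly on $\{|\operatorname{Im}u|<1-\operatorname{Re}u\}$.

Both limits, and each $\Psi$, map a real interval onto $(0,\infty)$ with strictly negative derivative. By Rouché's theorem, every point of $[-\infty,\infty]$ has a neighborhood of values $t_0$ for which the inverses are holomorphic and bounded on a common neighborhood of $I$, with $|h'|$ bounded above and below on $I$. A finite cover gives uniformity. The first inequality follows because $\bar\Phi(t(\beta))/\bar\Phi(t_0)=-\Psi'(h(q))=1/|h'(q)|$.

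For $t\ge0$ we have $\psi(t)\le e^{-t^2/2}$. Since $\kappa\le R\le N^{1/\varepsilon}$, this gives $t(\beta)\le C\sqrt\ell$, and $t_0^2\le2\log\kappa$ when $t_0>0$. The mean excess function $\psi/\bar\Phi$ is decreasing. It is of order $1+|t|$ for $t\le0$ and of order $1/(1+t)$ for $t\ge0$. This gives the bound on $|t_0|/a$ and the upper bound on $n$.

If $t_0>0$, then $a<1$ and $n\ge N^{\varepsilon/2}$. Otherwise $n\ge R/2$. Any distribution on $R$ points is at $d_W$-distance at least $cR^{-1/K}$ from $\mu$, so $R\ge cN^\varepsilon$. ∎

We record three consequences of the lemma:

$$\tau\ell=o_*,\qquad \frac{d\ell}N=o_*\,\tau,\qquad N^{-1/2}\le\frac{C\sqrt\ell}n.\tag{7}$$

**Lemma B.2** *On an event that depends only on $\mathcal D$ and has probability tending to one, the $\theta^{*r}$ are conditionally independent and, uniformly in $r$,*

$$E[\theta^{*r}\mid\mathcal D]=\frac{f_r}R\{1+O(N^{-1/3})\},\qquad E[(\theta^{*r})^2\mid\mathcal D]\le\frac C{Rn},\qquad \Pr(\theta^{*r}>0\mid\mathcal D)\le\frac{Cn}R .$$

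**Proof.** Given $\mathcal D$, $\zeta_r$ is a sum of $NS$ independent centered variables, each bounded by $C/\sqrt{NS}$. Its variance is $N^{-1}\sum_ie_i'\Omega(x_i,\beta^r)e_i/\sigma_r^2$. By Hoeffding's inequality, with probability tending to one this is $1+O(\sqrt{\ell/N})$ for all $r$.

We use Cramér's theorem in the form of Feller (1943). If $X$ has variance one and is a sum of independent centered variables bounded by $b$, then

$$\Pr(X>u)=\bar\Phi(u)\{1+O(b(1+u^3))\}\quad\text{for }0\le u\le cb^{-1/3}.$$

Together with the Berry–Esseen theorem for $u<0$, this gives, for any fixed $C_1$,

$$\Pr(\zeta_r>u\mid\mathcal D)=\bar\Phi(u)\{1+O(N^{-1/3})\}\quad\text{uniformly in }r\text{ and }u\le C_1\sqrt\ell .\tag{8}$$

For larger $u$, Hoeffding's inequality bounds the tail by $e^{-cu^2}$. We have $\psi(t_r)\ge cN^{-1/\varepsilon}$ and $|t_r|\le C\sqrt N$. So for $C_1$ large, this part of the tail is negligible in the first two moments of $(\zeta_r-t_r)_+$.

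Integrating (8) gives the first claim. Because $\psi/\bar\Phi$ decreases,

$$E(Z-t)_+^2=2\int_t^\infty\psi\le\frac{2\psi(t)^2}{\bar\Phi(t)} .$$

Hence $E[(\theta^{*r})^2\mid\mathcal D]\le C/\{R^2\bar\Phi(t_r)\}$. The last two claims now follow from (8) and Lemma B.1. ∎

In particular, $\|\theta^*\|_2^2=O_P(1/n)$, and $\theta^*$ has $O_P(n)$ positive entries.

The vector $\theta^*$ need not sum to one, and it fits $P$ too poorly to serve as a competitor to $\hat\theta$. The next lemma repairs both defects with a small multiplicative correction.

**Lemma B.3** *There is a random polynomial $p$ with $\|p\|_\infty=o_*$ such that, with probability tending to one, the vector $\theta^{\circ r}=\theta^{*r}\{1+p(\beta^r)\}$ lies in the simplex and satisfies $\sup_x|G\theta^\circ-P|\le CN^{-2}$. Moreover, $\|\theta^\circ-\theta^*\|_1=o_*$ and $d_W(\theta^\circ,F_0)=o_*$.*

**Proof.** Let $\varphi$ be a nonrandom function, and let $\|\varphi\|_{\rm Lip}$ be its sup norm plus its Lipschitz constant. An optimal coupling of $\mu_R$ and $\mu$ gives

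$$|\mu_R(f\varphi)-F_0(\varphi)|\le C\|\varphi\|_{\rm Lip}N^{-\varepsilon\min(s,1)} .$$

On the event of Lemma B.2, it follows that

$$E\big[\,|\theta^*(\varphi)-F_0(\varphi)|\ \big|\ \mathcal D\big]\le C\|\varphi\|_{\rm Lip}N^{-c}.\tag{9}$$

Apply (9) to the $d^2$ products $\varphi_k\varphi_l$, whose Lipschitz norms are at most $\ell^C$. The vector $b$ with entries $b_k=F_0(\varphi_k)-\theta^*(\varphi_k)$ has norm $o_*$. The matrix $M=(\theta^*(\varphi_k\varphi_l))$ is within $o_*$ of the matrix $(F_0(\varphi_k\varphi_l))$, whose eigenvalues are at least $1/L$.

Set $p=\sum_k(M^{-1}b)_k\varphi_k$. Then $\|p\|_\infty=o_*$, and $\theta^\circ(\varphi_k)=F_0(\varphi_k)$ for every $k$. Since $\varphi_1=1$, the vector $\theta^\circ$ lies in the simplex when $\|p\|_\infty<1$. The bound on $G\theta^\circ-P$ follows from (6). Also $\|\theta^\circ-\theta^*\|_1\le\|p\|_\infty\|\theta^*\|_1=o_*$.

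For the last claim, take the $O(w^{-K})$ multilinear hat functions on a mesh of width $w$. Their Lipschitz norms are $O(1/w)$. After subtracting a constant, every 1-Lipschitz function is within $Cw$ of a combination of them with bounded coefficients. By (9),

$$d_W(\theta^\circ,F_0)\le Cw+O_P(w^{-K-1}N^{-c})+C\|\theta^\circ-\theta^*\|_1 .$$

Take $w=N^{-c/(K+2)}$. ∎

**Lemma B.4** *Let $\Pi$ be the $\langle\cdot,\cdot\rangle_N$-orthogonal projection on the span of $c_1,\dots,c_d$. Then*

$$\|\Pi e\|_N+\max_r\|\Pi\eta_r\|_N=O_P\big(\sqrt{d\ell/N}\big).$$

*With $[u]=\|u\|_2+N^{-1/4}\|u\|_1$, uniformly in $u,u'\in\mathbb R^R$,*

$$\Big|\langle\eta u,\eta u'\rangle_N-\frac1S\sum_rv_ru_ru_r'\Big|\le O_P\big(N^{-1/4}\sqrt\ell\big)\,\frac{[u][u']}S .$$

**Proof.** For the first claim, condition on the covariates. Apply Hoeffding's inequality to the inner products of $e$ and the $\eta_r$ with an orthonormal basis of the span, and take a union bound.

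The second claim uses a standard reduction to sparse vectors, as in Loh and Wainwright (2012). Fix a unit vector $u$. Given $x_i$, each coordinate of $\sqrt S\sum_ru_r\eta_{ir}$ is sub-Gaussian with variance proxy $1/4$, by independence across types and draws. Thus the variables $S|\sum_ru_r\eta_{ir}|^2$ are i.i.d. across $i$, have bounded subexponential norm, and have mean $\sum_rv_ru_r^2$.

Let $k=\lceil\sqrt N\rceil$. Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $2k$. These nets have at most $e^{Ck\ell}$ points in total. With probability tending to one, the bilinear form in the statement therefore has norm at most $CS^{-1}\sqrt{k\ell/N}$ on every such subspace.

Now split a general $u$ into blocks $u_{(1)},u_{(2)},\dots$ of $k$ coordinates, in decreasing order of magnitude. Then $\sum_j\|u_{(j)}\|_2\le\|u\|_2+\|u\|_1/\sqrt k\le[u]$. Split $u'$ in the same way and sum over pairs of blocks. ∎

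The last lemma is a quantitative version of identification through derivatives at $x=0$, the route taken by Fox, Kim, Ryan and Bajari (2012). Define $\alpha_k(w)$ by the expansion

$$\frac1{J-1+e^b+e^{wb}}=\sum_{k\ge0}\alpha_k(w)b^k .$$

The left side is the outside share when $x_1=z$, $x_2=wz$, the other $x_j$ are zero, and $b=z'\beta$.

**Lemma B.5** *Suppose Assumption 4.2 holds.*

*(a) For $k\ge1$, $\ \sup_{w\in\mathbb C,\,|w|\le1}|\alpha_k(w)|\ge C^{-k}$.*

*(b) For every $s'>0$, $\ \omega_N(\varphi)\le C\|\varphi\|_{C^{s'}}\ell^{-s'}$. For $\varphi$ bounded and holomorphic on a fixed neighborhood of $\mathcal B$, $\omega_N(\varphi)$ is at most $CN^{-c}$ times that bound.*

**Proof.** (a) Let $\Lambda(b)=1/(J+e^b)=\sum_k\lambda_kb^k$, so that $\Lambda'=\Lambda(J\Lambda-1)$. The $w$-derivative of the outside share at $w=0$ is $-b\Lambda^2=-b(\Lambda+\Lambda')/J$. Hence

$$\alpha_k(0)=\lambda_k,\qquad \alpha_k'(0)=-\frac{\lambda_{k-1}+k\lambda_k}J .$$

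By Cauchy's estimate, the supremum in (a) is at least $\max(|\lambda_{k-1}|,|\lambda_k|)/(J+k)$.

The poles of $\Lambda$ nearest the origin are $b_0=\log J+i\pi$ and its conjugate, each with residue $-1/J$. So $\lambda_k=(2/J)\operatorname{Re}b_0^{-k-1}+o(|b_0|^{-k})$. Because $b_0$ is not real, $\max(|\lambda_{k-1}|,|\lambda_k|)\ge c|b_0|^{-k}$ for large $k$.

It remains to show that this maximum is never zero. We have $\Lambda^{(k)}=Q_k(\Lambda)$, where $Q_0(u)=u$ and $Q_{k+1}(u)=Q_k'(u)\,u(Ju-1)$. By Rolle's theorem and induction, $Q_k$ has $k+1$ simple roots in $[0,1/J]$, including both endpoints when $k\ge1$. So $Q_{k-1}$ and $Q_k$ have no common root in $(0,1/J)$, and this interval contains $\Lambda(0)$.

(b) Let $\nu(\mathcal B)=0$, $\|\nu\|_1\le1$ and $\|G\nu\|\le u=N^{-\gamma}$. The function $H(x)=\int g_0(x,\beta)\,d\nu$ has $L_2(\mathcal X)$ norm at most $Cu$. It is holomorphic and bounded by $C$ on a polydisc of fixed radius $\varrho_1$ about $x=0$.

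Let $C_*\ge2$ be the constant of (P2) for the cube $[-1,1]^{JK}$. Fix $\varrho\le\varrho_1/(4C_*)$ such that $[-\varrho,\varrho]^{JK}\subset\mathcal X$. The Taylor coefficients of $H(\varrho\,\cdot)$ of order $k$ are at most $C(\varrho/\varrho_1)^k$. Its Taylor polynomial of degree less than $m$ therefore has $L_2$ norm at most $Cu+C(2\varrho/\varrho_1)^m$ on the cube. By (P2), the coefficients of this polynomial are at most $C(C_*^mu+2^{-m})$. The remaining Taylor coefficients are at most $C2^{-m}$.

Take $m=\lfloor\log(1/u)/(2\log C_*)\rfloor$. Then every Taylor coefficient of $H$ of order $k\ge1$ is at most $C^ku^c$.

At $x=(z,wz,0,\dots,0)$, the homogeneous part of $H$ of degree $k$ equals $\alpha_k(w)\int(z'\beta)^k\,d\nu$. By part (a),

$$\Big|\int(z'\beta)^k\,d\nu\Big|\le C^ku^c\quad\text{for all complex }z\text{ with }|z|_\infty\le1 .$$

Cauchy's estimates give the same bound for every moment of $\nu$ of order $k$. By (P2), $|\nu(p)|\le C^{m'}u^c\|p\|_\infty$ for polynomials $p$ of degree $m'$. Choose $m'$ to be a small multiple of $\log(1/u)$, and approximate $\varphi$ using (P1). ∎

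### B.1 Proof of Theorem 4.1

Let $\delta=\hat\theta-\theta^\circ$, and work on the event of Lemma B.3. Because $\theta^\circ$ is feasible, the first-order condition for (2) gives

$$\|G\delta+\eta\delta\|_N^2\le\langle y-G\theta^\circ-\eta\theta^\circ,\ G\delta+\eta\delta\rangle_N .$$

Substitute $y-G\theta^\circ=e+O(N^{-2})$ and rearrange:

$$\|G\delta\|_N^2+\langle\eta(\delta+\theta^\circ),\eta\delta\rangle_N\le\sum_r\delta^r\xi_r+\langle e-\eta\theta^\circ-2\eta\delta,\ G\delta\rangle_N+O(N^{-2}).\tag{10}$$

By (6), $\|G\delta-\Pi G\delta\|_N=O(N^{-2})$. Also $\|\theta^\circ\|_1=1$ and $\|\delta\|_1\le2$. By Lemma B.4 and (7), the last two terms of (10) are at most

$$O_P\big(\sqrt{d\ell/N}\big)\|G\delta\|_N+O(N^{-2})\le\tfrac12\|G\delta\|_N^2+o_*\,\tau .$$

By (7) and Lemma B.2, $[\delta]^2\le2\|\delta\|_2^2+C\sqrt\ell/n$ and $[\theta^\circ]^2=O_P(\sqrt\ell/n)$. Lemma B.4 then gives

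$$\langle\eta(\delta+\theta^\circ),\eta\delta\rangle_N=\frac1S\sum_rv_r\delta^r(\delta^r+\theta^{*r})+o_*\Big(\frac{\|\delta\|_2^2}S+\tau\Big).$$

Here we have also replaced $\theta^\circ$ by $\theta^*$. That costs at most $C\|p\|_\infty\|\delta\|_2\|\theta^*\|_2/S$, which is absorbed in the remainder. Thus, with probability tending to one,

$$\tfrac12\|G\delta\|_N^2+\frac cS\|\delta\|_2^2\le\sum_r\delta^r\Big(\xi_r-\frac{v_r\theta^{*r}}S\Big)+o_*\,\tau.\tag{11}$$

The next step explains the form of (4). Let $w_r=\sigma_rt_r/\sqrt{NS}=\tau W_N(\beta^r)$. The definitions of $t$ and $\kappa$ give $v_r\theta^{*r}/S=(\xi_r-w_r)_+$. The factor multiplying $\delta^r$ in (11) is therefore $\min(\xi_r,w_r)$. If $\xi_r>w_r$, it equals $w_r$. If $\xi_r\le w_r$, then $\theta^{\circ r}=0$ and so $\delta^r\ge0$. In both cases $\delta^r\min(\xi_r,w_r)\le\delta^rw_r$. The type-specific noise has dropped out, leaving

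$$\tfrac12\|G\delta\|_N^2+\frac cS\|\delta\|_2^2\le\tau\,|\delta(W_N)|+o_*\,\tau.\tag{12}$$

By Lemma B.1,

$$W_N=(t_0/a)\,\sigma+\sigma\cdot(h\circ q),\tag{13}$$

so $\|W_N\|_\infty\le C\ell$. Then (12) and (7) give $\|G\delta\|_N=o_*$. Hoeffding's inequality, applied to the $R^2$ entries of the Gram matrix of the $g(\cdot,\beta^r)$, shows that $\|G\delta\|^2-\|G\delta\|_N^2=O_P(\sqrt{\ell/N})$. Hence $\|G\delta\|=o_*$.

Take $\gamma$ so small that $\|G\delta\|$ and the finitely many other $o_*$ terms above are $o_P(N^{-2\gamma})$. Let $D=\max(\|\delta\|_1,N^{-\gamma})$. With probability tending to one, $\delta/D$ is admissible in the definition of $\omega_N$. Then

$$|\delta(\varphi)|\le D\,\omega_N(\varphi)\quad\text{for all }\varphi.\tag{14}$$

The entries of $\delta$ sum to zero, and they can be negative only on the $O_P(n)$ points of the support of $\theta^\circ$. By the Cauchy–Schwarz inequality, $\|\delta\|_1^2\le O_P(n)\|\delta\|_2^2$. Since $nS\tau=1$, (12) and (14) yield

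$$D^2\le O_P(1)\{D\,\omega_N(W_N)+N^{-2\gamma}\}.$$

So $D=O_P(\Delta_N)$. The first bound of the theorem follows from Lemma B.3. The second follows from Lemma B.3 and from (14) applied to 1-Lipschitz functions.

Now suppose the model is identified and $\kappa$ is bounded. By (13) and Lemma B.1, the $W_N$ are uniformly bounded and equicontinuous. If $\omega_N(W_N)$ did not tend to zero, there would be admissible measures $\nu_N$ with $|\nu_N(W_N)|\ge c$ along a subsequence. Along a further subsequence, $W_N\to W$ uniformly and $\nu_N\to\nu$ weakly. The limit satisfies $\nu(W)\ne0$, $\nu(\mathcal B)=0$ and $\|G\nu\|=0$. Its normalized positive and negative parts are distinct distributions with the same choice probabilities. This contradicts identification. ∎

### B.2 Proof of Theorem 4.2

By Lemma B.1, $|t_0|/a\le C\ell$ and $\sigma\cdot(h\circ q)$ is bounded in $C^s$. The function $\sigma$ is holomorphic near $\mathcal B$. By (13) and Lemma B.5(b),

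$$\omega_N(W_N)\le C\ell N^{-c}+C\ell^{-s}.$$

Since $\omega_N$ ignores additive constants, Lemma B.5(b) with $s'=1$ gives $\omega_N(\varphi)\le C/\ell$ for all 1-Lipschitz $\varphi$. Theorem 4.1 gives the two rates.

If $f$ is analytic, then $h\circ q$ is holomorphic and uniformly bounded on a fixed neighborhood of $\mathcal B$, by Lemma B.1. Hence $\omega_N(W_N)=O(N^{-c})$, where $c$ may now depend on $f$. ∎

### B.3 Proof of Theorem 4.3

By Theorems 4.1 and 4.2, we may replace $\hat\theta$ by $\theta^*$. The error is $o_P(1)$, and it is $O_P(\ell^{-s})$ under Assumption 4.2.

Let $X_r=(\zeta_r-t_r)_+/\psi(t_r)$, and write $|X_r-1|=X_r-1+2(1-X_r)_+$. The last term is a bounded monotone function of $\zeta_r$. Lemma B.2 and (8) therefore give $E[|X_r-1|\mid\mathcal D]=\mathcal E(t_r)+O(N^{-1/3})$. The conditional variance of $\sum_r(f_r/R)|X_r-1|$ is $O(1/n)$. Hence

$$\sum_r|\theta^{*r}-f_r/R|=\mu_R\big(f\cdot\mathcal E\circ t\big)+o_*.$$

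The function $u\mapsto\mathcal E(\psi^{-1}(e^u))$ is continuous with finite limits at $\pm\infty$, so it is uniformly continuous. The integrands are thus bounded and equicontinuous, and $\mu_R$ may be replaced by $\mu$. This proves (5). Because $q$ takes values in $I$, the integral in (5) tends to zero exactly when $\kappa\to0$.

The variable $(Z-t)_+$ has variance at most one. So $\mathcal E(t(\beta))\le1/\psi(t(\beta))\le C\kappa$, which gives the stated rate.

Finally, let $\theta$ be nonrandom and in the simplex. By Lemma B.2,

$$E\Big[\sum_r\min(\theta^{*r},\theta^r)\,\Big|\,\mathcal D\Big]\le\sum_r\theta^r\Pr(\theta^{*r}>0\mid\mathcal D)\le C\bar\Phi(t_0).$$

This tends to zero when $\kappa\to\infty$. Since $\|\theta^*\|_1\to1$ in probability, $\|\theta^*-\theta\|_1\to2$. ∎

### B.4 Proof of Theorem 4.4

Rescale the first coordinate of $\beta$ to a variable $b\in[-1,1]$. Let $T_m$ be the Chebyshev polynomial, let $k=\lceil s\rceil+1$, and set

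$$\chi_m(\beta)=T_m(b)(1-b^2)^{k-1/2}.$$

By Chebyshev orthogonality, $\chi_m$ is $\mu$-orthogonal to all polynomials of degree less than $m-2k$.

Bernstein's inequality gives $|T_m^{(j)}(b)|\le Cm^j(1-b^2)^{-j/2}$. So the derivatives of $\chi_m$ of order $j\le\lceil s\rceil$ are at most $Cm^j$. By interpolation, $\|\chi_m\|_{C^s}\le Cm^s$. Thus $f_\pm=1\pm cm^{-s}\chi_m$ belong to $\mathcal F(s,L)$ for small $c$ and large $m$.

We have $|\chi_m|\le1$ and $\mu(\chi_m^2)\ge c$, so $\|f_+-f_-\|_{L_1(\mu)}\ge cm^{-s}$. Testing against the 1-Lipschitz function $\chi_m/(Cm)$ shows that the corresponding distributions are at $d_W$-distance at least $cm^{-s-1}$.

By (P1) and orthogonality, the choice probabilities under $f_+$ and $f_-$ differ by at most $Ce^{-cm}$. This is at most $N^{-2}$ for $m=\lceil C\ell\rceil$ with $C$ large. The total variation distance between the two laws of the sample then tends to zero, and the usual two-point testing argument completes the proof. ∎

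### B.5 Proof of Theorem 4.5

Let $U(\beta)=\langle y-G\tilde\theta,\ g(\cdot,\beta)\rangle_N$. By the first-order conditions, $U$ takes a common value $\bar U$ at all grid points with positive weight. The function $U-\bar U$ is holomorphic and bounded by $C$ on a fixed strip $|\operatorname{Im}\beta|<2\varrho$, where $\varrho\le1$. We show that it is not too small, and then count its zeros.

Expand $g(x,\beta)=\sum_kA_k(x)\beta^k$ near $\beta=0$. Each $A_k$ is a vector of homogeneous polynomials of degree $k$. For $k\ge1$, its components sum to $-\alpha_k(w)$ at $x=(1,w,0,\dots,0)$. By Lemma B.5(a), $A_k$ has a coefficient of size at least $C^{-k}$.

Since $K=1$, we have $d=O(\ell)$ in (6). Apply Hoeffding's inequality to the Gram matrix of the Legendre basis on $\mathcal X$, and use (P2). With probability tending to one, every vector polynomial $p(x)$ of degree at most $d+1$ has $\|p\|_N$ comparable to its $L_2(\mathcal X)$ norm. Its sup norm is then at most $\ell^C\|p\|_N$, and its coefficients are at most $C^d\|p\|_N$.

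By counting dimensions, we can choose $p=\sum_{k=1}^{d+1}b_kA_k$, depending only on the covariates, such that $\|p\|_N=1$ and $\Pi p=0$. The $A_k$ are homogeneous of distinct degrees, so $\max_k|b_k|\le N^C$.

The Taylor coefficients of $U$ at zero are $U_k=\langle y-G\tilde\theta,A_k\rangle_N$. By (6), for every grid and every solution,

$$\sum_{k=1}^{d+1}b_kU_k=\langle e,p\rangle_N+\langle P-G\tilde\theta,p\rangle_N=\langle e,p\rangle_N+O(N^{-2}).$$

Given the covariates, $\sqrt N\langle e,p\rangle_N$ has variance at least $c$ and independent summands bounded by $\ell^C/\sqrt N$. By the Berry–Esseen theorem, $|\langle e,p\rangle_N|\ge1/N$ with probability tending to one. On that event, $|U_k|\ge N^{-C}$ for some $1\le k\le d+1$. Cauchy's estimate then gives a complex point $\beta_0$ with $|\beta_0|\le\varrho$ and $|U(\beta_0)-\bar U|\ge N^{-C}$, after increasing $C$.

Map the strip conformally onto the unit disc, sending $\beta_0$ to the origin. The image of $\mathcal B$ lies in a disc of fixed radius less than one. By Jensen's formula, $U-\bar U$ has at most $C\ell$ zeros in $\mathcal B$. So at most $C\ell$ weights are positive.

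Since $F_0$ has a bounded density, at least half of its mass lies at distance $c/\ell$ or more from the support of $\tilde F$. The distance to that support is a 1-Lipschitz function, so $d_W(\tilde F,F_0)\ge c/(2\ell)$. ∎

## References

[1] Bajari, P., J. T. Fox, K. Kim and S. P. Ryan (2009), "A Simple Nonparametric Estimator for the Distribution of Random Coefficients," NBER Working Paper 15210.

[2] Bishop, C. M. (1995), "Training with Noise Is Equivalent to Tikhonov Regularization," *Neural Computation*, 7, 108–116.

[3] Escanciano, J. C. (2023), "Irregular Identification of Structural Models with Nonparametric Unobserved Heterogeneity," *Journal of Econometrics*; arXiv:2005.08611.

[4] Fan, J. (1991), "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *Annals of Statistics*, 19, 1257–1272.

[5] Feller, W. (1943), "Generalization of a Probability Limit Theorem of Cramér," *Transactions of the American Mathematical Society*, 54, 361–372.

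[6] Ferman, B. (2021), "On the Properties of the Synthetic Control Estimator with Many Periods and Many Controls," *Journal of the American Statistical Association*; arXiv:1906.06665.

[7] Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2011), "A Simple Estimator for the Distribution of Random Coefficients," *Quantitative Economics*, 2, 381–418.

[8] Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2012), "The Random Coefficients Logit Model Is Identified," *Journal of Econometrics*, 166, 204–212.

[9] Fox, J. T., K. Kim and C. Yang (2016), "A Simple Nonparametric Approach to Estimating the Distribution of Random Coefficients in Structural Models," *Journal of Econometrics*, 195, 236–254.

[10] Heiss, F., S. Hetzenecker and M. Osterhaus (2022), "Nonparametric Estimation of the Random Coefficients Model: An Elastic Net Approach," *Journal of Econometrics*; arXiv:1909.08434.

[11] Hirshberg, D. A. (2021), "Least Squares with Error in Variables," arXiv:2104.08931.

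[12] Kong, L., M. Osterhaus and M. Pen (2026), "From Dense Grids to Valid Inference: Accounting for Regularization Bias in Nonparametric Random Coefficient Models," arXiv:2607.25416.

[13] Laffont, J.-J., H. Ossard and Q. Vuong (1995), "Econometrics of First-Price Auctions," *Econometrica*, 63, 953–980.

[14] Loh, P.-L. and M. J. Wainwright (2012), "High-Dimensional Regression with Noisy and Missing Data: Provable Guarantees with Nonconvexity," *Annals of Statistics*, 40, 1637–1664.

[15] McFadden, D. (1989), "A Method of Simulated Moments for Estimation of Discrete Response Models without Numerical Integration," *Econometrica*, 57, 995–1026.

[16] Polyanskiy, Y. and Y. Wu (2020), "Self-regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models," arXiv:2008.08244.

[17] Timan, A. F. (1963), *Theory of Approximation of Functions of a Real Variable*, Macmillan, New York.
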